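# AN INVERSE-SQUARE LAW FOR BATCHED LEARNING IN LARGE ZERO-SUM MATRIX GAMES WITH BANDIT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known algorithms that learn an equilibrium from bandit feedback with the optimal number of samples revise their strategies very often. We study how much of this adaptivity is necessary. A learner makes $T$ noisy plays of an unknown $m\times n$ zero-sum game with losses in $[0,1]$, arranged in $B$ batches, and then outputs a strategy profile. We give an anchored mirror descent algorithm whose output has exploitability gap $\tilde{\mathcal O}(\sqrt{(m+n)/T}+B^{-2})$ with high probability. The best earlier dependence on $B$ known to us is $B^{-3/2}$, and it uses exact matrix-vector products. For $n\times n$ games and $T\ge n$, we prove a constant-probability lower bound of $\Omega(\sqrt{n/T}+\min\{1,n/\sqrt T\}B^{-2})$. The bounds match up to logarithmic factors in the large-game regime $n\le T\le n^2$, where $\tilde\Theta((T/n)^{1/4})$ batches are necessary and sufficient for the optimal rate. For $T>n^2$ they do not match in general, but the lower bound shows that polylogarithmically many batches improve on uniform sampling by at most a polylogarithmic factor. Finally, we prove an $\Omega(1/B)$ lower bound for large extensive-form games with a single chance move, so the inverse-square rate does not extend to them.

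## 1 INTRODUCTION

In a two-player zero-sum matrix game with bandit feedback, each play reveals one noisy entry of an unknown loss matrix. With $K$ actions in total, no-regret learning finds a profile with exploitability gap $\tilde{\mathcal O}(\sqrt{K/T})$ from $T$ plays (Auer et al., 2002). This rate depends on the sum of the numbers of actions and not on their product. A large game can therefore be solved even though most of its cells are never played.

The saving comes from adaptivity: the players keep redirecting their samples toward the actions that matter. Adaptivity is expensive when every revision means training and deploying a new policy, while plays under a fixed plan can run in parallel. For a single player facing a stochastic bandit, little of it is needed, since $\mathcal O(\log\log T)$ batches give the minimax rate up to logarithms (Perchet et al., 2016; Gao et al., 2019).

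Our starting point is the work of Anonymous (2026), which contains both extremes. Its main algorithm is mirror descent regularized toward a periodically refreshed anchor, and it changes the strategies after every play. The same paper shows that the fixed-horizon minimax rate in $2\times2$ games is $\Theta(T^{-1/2})$, and attains it by sampling all cells equally and inspecting the data once. In an $n\times n$ game, that design gives only $\tilde{\mathcal O}(n/\sqrt T)$. This leads to our question: *how many times must the players react to their feedback in order to solve a large game at the optimal rate?*

Existing methods give partial answers. With $B$ rounds of adaptivity, and ignoring logarithms, the sampling method of Grigoriadis & Khachiyan (1995) has error $B^{-1/2}$. Mirror-prox with large minibatches has error $B^{-1}$ (Nemirovski, 2004; Juditsky et al., 2011). Karmarkar et al. (2025; 2026) reach $B^{-3/2}$ with $B$ exact matrix-vector products. Our contributions are as follows.

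- We give an anchored mirror descent algorithm that collects the data for a whole epoch in advance. With $T$ plays in $B$ batches, its output has gap $\tilde{\mathcal O}(\sqrt{K/T}+B^{-2})$ with high probability (Theorem 3.6). Equivalently, gap $\varepsilon$ takes $\tilde{\mathcal O}(K/\varepsilon^2)$ plays in $\tilde{\mathcal O}(\varepsilon^{-1/2})$ batches. This is a fixed-horizon guarantee. Players who share a random seed can run the algorithm without seeing each other's actions.
- For $n\times n$ games and $T\ge n$, we prove a lower bound of $\Omega(\sqrt{n/T}+\min\{1,n/\sqrt T\}B^{-2})$, even for a centralized learner (Theorem 3.8). This determines the minimax rate up to logarithms for every $B$ when $n\le T\le n^2$.
- The lower bound also constrains last-iterate algorithms. A guarantee of $\tilde{\mathcal O}(\sqrt{n/t})$ at round $t\ge n$ requires $\tilde\Omega(\min\{t/n,n\}^{1/4})$ strategy changes in the worst case, even if their times depend on the data (Remark 3.10).
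- For extensive-form games (EFGs) with one chance move, $\mathcal O(B)$ information sets and sufficiently many actions, we prove a lower bound of $\Omega(1/B)$ (Theorem 4.1).

## 2 PRELIMINARY AND ALGORITHMS

Let $\Delta_d$ be the probability simplex in $\mathbb R^d$, $\mathbf e_j$ the $j$-th basis vector, $\mathbf 1$ an all-ones vector, and $s_+=\max\{s,0\}$. The letters $c$ and $C$ denote positive absolute constants.

**Matrix Games.** A play of the cell $(i,j)\in[m]\times[n]$ returns an independent loss from a fixed unknown distribution on $[0,1]$ with mean $A_{ij}$. The min-player chooses rows, the max-player chooses columns, and $K=m+n$. The exploitability gap of $(\mu,\nu)\in\Delta_m\times\Delta_n$ is
$$\mathrm{EG}(\mu,\nu)=\max_j\,(A^\top\mu)_j-\min_i\,(A\nu)_i\in[0,1].$$

**Batched Bandit Learning.** A *$(T,B)$-learner* works in at most $B$ batches. At the start of a batch it chooses a list of cells, with repetitions allowed, using its own randomness and all earlier observations. It then receives one loss for each item on the list. The lists have total length at most $T$. After the last batch, the learner outputs a profile.

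The uncoupled model of Anonymous (2026, Section 3.4) lets both players see the loss and allows their seeds to have any joint law independent of the game. Every $(T,B)$-learner can be run in that model. With identical seeds, each player simulates the learner and plays its own coordinate of each scheduled cell.

**Skew-Symmetric Formulation.** Let $d=K+1$ and $\bar A=(\mathbf 1\mathbf 1^\top+A)/2$. Following Gale et al. (1950), define
$$S=\begin{pmatrix}0&-\bar A&\mathbf 1\\ \bar A^\top&0&-\mathbf 1\\ -\mathbf 1^\top&\mathbf 1^\top&0\end{pmatrix}\in[-1,1]^{d\times d},\qquad S^\top=-S.$$
A *noisy copy of column $j$* is a random vector $\xi\in[-1,1]^d$ with mean $S\mathbf e_j$. We obtain one by playing each cell of the corresponding row or column of $A$ once, at a cost of at most $K$ plays. Different copies use different plays.

**Batched Anchored Mirror Descent.** Entropic mirror descent with step size $\eta_t$, anchor $p\in\Delta_d$ and regularization coefficient $\lambda_t$ takes the form
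$$\log w_{t+1}=\log w_t+\eta_t\big(Sw_t-\lambda_t(\log w_t-\log p)\big).$$
While $w_t$ is bounded by a constant multiple of $p$, columns drawn from $p$ in advance suffice to estimate $Sw_t$. The difficulty comes from coordinates that outgrow the anchor, whose columns may not have been sampled.

Algorithm 1 stores this *overflow* in a separate vector $y_t$. The full vector $Sy_t$ is unavailable during an epoch. However, skew-symmetry gives $(Sy_t)_j=-\langle S\mathbf e_j,y_t\rangle$, so its $j$-th coordinate can be estimated whenever column $j$ was sampled. The coefficient $\lambda_t$ grows with the overflow, while the product $\eta_t\lambda_t$ stays fixed.

> **Algorithm 1: Batched Anchored Mirror Descent**
>
> **Input:** an integer $H\ge10$ and $\delta\in(0,1)$.
>
> Set $\iota=\lceil\log(3d/\delta)\rceil$, $N=H^3$, $\rho=1/N$, $R=H\iota$, and $X=Z=0\in\mathbb R^d$.
>
> **For** epochs $k=1,\dots,R$:
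>
> 1. **Anchor.** Set $p_i=e^{Z_i}/\sum_l e^{Z_l}$.
> 2. **First batch.** For $t=0,\dots,N-1$, independently draw $j_t\sim p$ and $G_t\sim\mathrm{Poisson}(1)$. Request noisy copies $\xi_t^0,\dots,\xi_t^{G_t}$ of column $j_t$.
> 3. **Offline steps.** Set $x_0=y_0=z_0=0$. For $t=0,\dots,N-1$, compute
> $$v_{t,i}=2p_i(e^{z_{t,i}}-e)_+,\qquad \lambda_t=1/H+2\|v_t\|_1,\qquad \eta_t=\rho/\lambda_t,$$
> $$W_t=\min\{e^{z_{t,j_t}},e\}\cdot e^{1/2}\prod_{l=1}^{G_t}\Big(\tfrac12-\langle\xi_t^l,y_t\rangle\Big),$$
> $$x_{t+1}=(1-\rho)x_t+\eta_tW_t\mathbf e_{j_t},\qquad z_{t+1}=(1-\rho)z_t+\eta_tW_t\xi_t^0,\qquad y_{t+1}=(1-\rho)y_t+\eta_tv_t.$$
> 4. **Second batch.** Draw $H$ independent indices from $y_N/\|y_N\|_1$ and request a noisy copy of each corresponding column. Let $\hat\theta$ be $\|y_N\|_1$ times their average. If $y_N=0$, set $\hat\theta=0$.
> 5. Set $X\leftarrow X+x_N+y_N$ and $Z\leftarrow Z+z_N+\hat\theta$.
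>
> **Output:** the first two blocks of $X$, each normalized to a probability vector.

To make the budget deterministic, the algorithm stops before any batch that would bring the sum of all the $G_t$ above $2RN$. In that case, or if an output block is zero, it returns the uniform profile. It therefore uses at most $2H\iota$ batches and $K(3RN+RH)\le4KH^4\iota$ plays. We analyze the process without this stopping rule and account for the rule in the proof of Theorem 3.6.

## 3 BATCHED CONVERGENCE IN MATRIX GAMES

Within an epoch, write $\theta_t=Sy_t$. Let $\mathbb E_t$ denote expectation given all earlier epochs and the data with indices $0,\dots,t-1$ in the current epoch. The first batch is collected all at once, but its $N$ groups of data are independent given the anchor. The analysis can thus reveal them one at a time.

### 3.1 Bounding Exploitability Gap by a Skew-Symmetric Residual

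The first lemma reduces our task to making $\|X\|_1$ large while keeping $\max_i(SX)_i$ small.

**Lemma 3.1 (Residual Controls Exploitability).** *Let $x\in\Delta_d$ satisfy $\max_i(Sx)_i\le\varepsilon\le1/12$. Then the first two blocks of $x$ are nonzero, and their normalizations satisfy $\mathrm{EG}(\mu,\nu)\le24\varepsilon$.*

The product in $W_t$ is a Poisson estimator (Beskos et al., 2006). It reweights a sampled column by the unknown factor $e^{\theta_{t,j}}$ without bias, using one extra copy on average.

**Lemma 3.2 (Bounded and Unbiased Steps).** *Almost surely,*
$$\|y_t\|_1\le\tfrac12,\qquad \|\theta_t\|_\infty\le\tfrac12,\qquad 0\le W_t\le\tfrac92,\qquad \eta_t\le H^{-2},$$
$$\|z_{t+1}-z_t\|_\infty\le9H^{-2},\qquad\|\theta_{t+1}-\theta_t\|_\infty\le H^{-2}.$$
*Moreover, if $u_{t,i}=p_i\min\{e^{z_{t,i}},e\}e^{\theta_{t,i}}$, then $\mathbb E_t[W_t]=\|u_t\|_1$ and $\mathbb E_t[W_t\xi_t^0]=Su_t$.*

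### 3.2 Bounding the Drift of a Split Potential

Controlling the usual potential $\sum_ip_ie^{z_i+\theta_i}$ would require knowing $\theta_i$ on the overflowing coordinates. We replace it by an upper bound whose fast-growing part does not involve $\theta$. Define
$$g(z)=\begin{cases}e^z,&z\le1,\\ ez,&z>1,\end{cases}\qquad h(z)=e^z-g(z),\qquad \psi(z,\theta)=g(z)e^\theta+2h(z).$$
Then $g'(z)=\min\{e^z,e\}$ and $h'(z)=(e^z-e)_+$. With subscripts denoting partial derivatives, let
$$\varphi=z\psi_z+\theta\psi_\theta-\psi+1.$$
This function measures the extra decrease in $\psi$ caused by shrinking toward the anchor.

**Lemma 3.3 (Properties of the Split Potential).** *For all $z\in\mathbb R$ and $|\theta|\le1/2$:*

1. $e^{z+\theta}\le\psi\le6+2\varphi$;
2. $0\le\psi_\theta-g'(z)e^\theta\le2h'(z)$;
3. $\varphi\ge\frac32h'(z)\ge0$;
4. $\psi_z\ge\frac35-\varphi$.

Set $\Psi_t=\sum_ip_i\psi(z_{t,i},\theta_{t,i})$ and $D_t=\sum_ip_i\varphi(z_{t,i},\theta_{t,i})$. Since $p_i\psi_z(z_{t,i},\theta_{t,i})=u_{t,i}+v_{t,i}$, Lemma 3.3 gives
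$$\|v_t\|_1\le\tfrac43D_t,\qquad \|u_t\|_1+\|v_t\|_1\ge\tfrac35-D_t,\qquad\Psi_t\le6+2D_t.\tag{1}$$

**Proposition 3.4 (One-Step Drift).** *For $0\le t<N$,*
$$\mathbb E_t[\Psi_{t+1}]-1\le(1-\rho)(\Psi_t-1)-\tfrac13\rho D_t+190H^{-4}\Psi_t.$$

This is where the acceleration arises. Skew-symmetry cancels every first-order payoff term except the interaction between overflowing coordinates. That interaction is *quadratic* in $\|v_t\|_1$, while the gain from anchoring is at least *linear* in it. A coefficient of order $\|v_t\|_1$ therefore pays for all the entries that the batch did not observe.

### 3.3 High-Probability Upper Bound on the Exploitability Gap

For epoch $k$, define
$$\Gamma_k=\sum_ip_ie^{z_{N,i}+\hat\theta_i},\qquad\bar D_k=\frac1N\sum_{t<N}\min\{D_t,1\}.$$

**Proposition 3.5 (Exponential Moment of an Epoch).** *Conditionally on all earlier epochs, $\mathbb E[\Gamma_k\exp(\bar D_k/72)]\le\exp(201/H)$.*

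The product of the $\Gamma_k$ equals $\frac1d\sum_ie^{Z_i}$, which is unlikely to be very small. Hence a typical step has $D_t=\mathcal O(1/H)$ and $\eta_t=\Omega(H^{-2})$. It follows that $\|X\|_1=\Omega(H^2\iota)$, while $\max_i(SX)_i=\mathcal O(\iota)$.

**Theorem 3.6 (High-Probability Inverse-Square Rate).** *There are absolute constants $H_0$ and $C$ such that, for every $m\times n$ game and every $H\ge H_0$, the output of Algorithm 1 satisfies $\mathrm{EG}(\mu,\nu)\le C/H^2$ with probability at least $1-\delta$.*

*Consequently, for all $T,B\ge1$, there is a $(T,B)$-learner that in every $m\times n$ game satisfies, with probability at least $1-\delta$,*
$$\mathrm{EG}(\mu,\nu)\le C\left(\sqrt{\frac{K\iota}{T}}+\frac{\iota^2}{B^2}\right),\qquad\iota=\Big\lceil\log\frac{3(K+1)}\delta\Big\rceil.\tag{2}$$

The algorithm spends $\mathcal O(K)$ arithmetic operations per noisy column, counting exponentials and random draws as unit cost. Gap $\varepsilon$ thus costs $\mathcal O(K\iota/\varepsilon^2)$ operations. This matches the work of Grigoriadis & Khachiyan (1995), while the number of adaptive rounds falls from order $\iota/\varepsilon^2$ to order $\iota/\sqrt\varepsilon$.

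### 3.4 Constant-Probability Lower Bound on the Exploitability Gap

Index the rows by $\mathcal I=\{0,\dots,n-1\}$ and the columns by $\mathcal J=\{1,\dots,n\}$. Let $f:\mathcal I\to\mathcal J$ be a uniformly random bijection, and call the cells $(i,f(i))$ *links*. Define a path by $\pi_0=0$ and $\pi_l=f(\pi_{l-1})$, stopping when it reaches $n$. Its vertices are distinct, and its number of links is uniform on $\{1,\dots,n\}$.

Given known numbers $q_{ij}\in[1/4,1/2]$ and $\sigma\in(0,1/4]$, a *probe* of $(i,j)$ returns an independent Bernoulli variable with mean $q_{ij}+\sigma\mathbf 1\{f(i)=j\}$.

**Lemma 3.7 (Noisy Pointer Chasing).** *Let $c_0=10^{-12}$ and suppose $\sigma^2T\le c_0n^2$. Consider a procedure that makes at most $T$ probes in $B$ batches and outputs a set $\mathcal S$ of at most $c_0n$ columns. The probability that $\pi_1,\dots,\pi_{100B}$ all exist and belong to $\mathcal S$ is at most $1/3$.*

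We encode the path in the Bernoulli game
$$A^f_{ij}=\frac12+\sigma\Big(\mathbf 1\{f(i)=j\}-\mathbf 1\{i=j\}-\frac2L\mathbf 1\{i=0\}\Big),\qquad L=200B.\tag{3}$$
Row $0$ forces the max-player to put mass about $2/L$ on $\pi_1$. Each later row on the path punishes a drop in mass from one vertex to the next. A nearly optimal strategy must therefore decrease with slope $\mathcal O(L^{-2})$, which reveals $\Omega(L)$ vertices.

**Theorem 3.8 (Constant-Probability Lower Bound).** *There is an absolute constant $c>0$ such that, for every $n\ge2$, all $T,B\ge1$ and every $(T,B)$-learner, some $n\times n$ game with Bernoulli losses satisfies*
$$\mathbb P\left(\mathrm{EG}(\mu,\nu)\ge c\min\Big\{1,\sqrt{\frac nT}\Big\}+\frac c{B^2}\min\Big\{1,\frac n{\sqrt T}\Big\}\right)\ge\frac14.$$

Let $\mathcal E(n,T,B)$ be the infimum of all $\varepsilon$ for which some $(T,B)$-learner has gap at most $\varepsilon$, with probability at least $4/5$, in every $n\times n$ game.

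**Corollary 3.9 (Minimax Rate).** *Let $n\ge2$ and $B\ge1$. If $n\le T\le n^2$, then*
$$c\left(\sqrt{\frac nT}+\frac1{B^2}\right)\le\mathcal E(n,T,B)\le C\left(\sqrt{\frac{n\log n}T}+\frac{\log^2n}{B^2}\right).$$
*If $T\ge n^2$, then*
$$\frac{cn}{B^2\sqrt T}\le\mathcal E(n,T,B)\le\mathcal E(n,T,1)\le Cn\sqrt{\frac{\log n}T}.$$

In the first regime, the optimal rate needs $\tilde\Theta((T/n)^{1/4})$ batches. In the second, the one-batch design of Anonymous (2026, Theorem 3.13) is optimal up to logarithmic factors among all learners with polylogarithmically many batches.

**Remark 3.10 (Strategy Changes at Data-Dependent Times).** Consider an online algorithm that plays $T$ rounds in at most $B$ phases. It holds its mixed profile fixed within a phase, and it may end the phase after any observation. We can simulate it by requesting plays of its current profile in blocks of $\lceil T/B\rceil$, discarding the rest of a block when the phase ends. This takes at most $2B$ batches and $2T$ plays, so Theorem 3.8 applies.

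In particular, suppose $T\ge n$ and the next iterate has gap at most $\Lambda\sqrt{n/T}$ with probability at least $4/5$ in every $n\times n$ game. Then
$$B\ge c\,\Lambda^{-1/2}\min\{T/n,\,n\}^{1/4}.$$
The anytime rate $\tilde{\mathcal O}(\sqrt{n/t})$ of Zhang (2026), which assumes observed actions, is therefore unattainable by any algorithm that changes its profile only polylogarithmically often.

## 4 BATCHED LEARNING IN EXTENSIVE-FORM GAMES

Anonymous (2026) and Fiegel et al. (2026) obtain the same rate in $t$ for matrix games and EFGs. The dependence on the number of batches behaves differently.

**Batched Trajectory Feedback.** A batch is now a list of behavioral profiles, each played for one episode. The learner knows the tree and the chance probabilities, and it observes every trajectory in full. The exploitability gap is defined by best responses, as before.

**Theorem 4.1 (One Chance Move Rules Out the Inverse-Square Rate).** *There are absolute constants $c,C$ with the following property. Let $T,B\ge1$ and $n\ge CB$. There is a perfect-recall tree consisting of one chance move followed by one simultaneous move, with at most $100B+1$ information sets per player and at most $n+1$ actions at each. For every $(T,B)$-learner on this tree, some choice of Bernoulli losses gives*
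$$\mathbb P\left(\mathrm{EG}\ge\frac cB\min\Big\{1,\frac n{\sqrt T}\Big\}\right)\ge\frac12.$$

The sequence-form dimension of this game is $K_{\mathrm E}=\mathcal O(nB)$. For $n=B^6$ and $T=n^2$, the bound (2) with $K_{\mathrm E}$ in place of $K$ would be $\tilde{\mathcal O}(B^{-2})$, whereas Theorem 4.1 gives $\Omega(B^{-1})$. The reason is correlation. In a matrix game, the players meet on a given link with probability about $L^{-2}$. A chance move can send them there together with probability about $L^{-1}$.

## 5 CONCLUSIONS

For $n\times n$ games with $n\le T\le n^2$, the minimax exploitability gap after $T$ plays in $B$ batches is $\tilde\Theta(\sqrt{n/T}+B^{-2})$. Anchored mirror descent attains it using data collected twice per anchor. Our upper bound concerns the final output and not the profiles used for exploration, and we have not optimized its constants. The exact dependence on $B$ for $T\gg n^2$ remains open. For EFGs we have proved only a lower bound.

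## A RELATED WORKS

**Learning in Games with Bandit Feedback.** Last-iterate rates for uncoupled players are studied by Cai et al. (2023), Fiegel et al. (2025; 2026) and Anonymous (2026). With observed opponent actions, Hait et al. (2026) obtain the rate $t^{-1/2}$, and Zhang (2026) obtains the optimal dependence on the number of actions up to logarithms. Their anytime guarantees constrain every played profile, which Theorem 3.6 does not. Regularization toward a refreshed anchor appears earlier in Perolat et al. (2021) and Abe et al. (2024).

**Limited Adaptivity.** For one player, very few batches suffice both for regret minimization (Perchet et al., 2016; Gao et al., 2019) and for identifying a good arm (Agarwal et al., 2017). The closest work on games is that of Qiao & Wang (2024). Their self-play algorithms use a number of batches that is doubly logarithmic in $T$, with guarantees that depend on the product of the action counts. Theorem 3.8 shows that, for learning an equilibrium of a square game with so few batches, this product is unavoidable.

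**Matrix-Game Solvers.** Our potential argument builds on the exponential potential of Grigoriadis & Khachiyan (1995). Carmon et al. (2019) run a regularized stochastic inner loop around a reference point, but its samples depend on the current inner iterate. Tying the regularization to the size of the movement follows the large-step principle of Monteiro & Svaiter (2012), which also underlies the methods of Karmarkar et al. (2025; 2026). Those papers count matrix-vector products, as do the lower bounds of Kornowski & Shamir (2025). One of our batches contains many rows and columns, so we improve the number of adaptive rounds and not the number of products. Pointer chasing is a classical source of round lower bounds (Nisan & Wigderson, 1993). To our knowledge, the split potential and the matching inverse-square bounds are new.

## B PROOF FOR SECTION 3.1: RESIDUAL CONVERSION AND UNBIASED STEPS

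**Proof of Lemma 3.1.** Since $x^\top Sx=0$, we have $\varepsilon\ge0$. Write $x=(a,b,\tau)$, $\alpha=\|a\|_1$ and $\beta=\|b\|_1$. The hypothesis says
$$\min_i(\bar Ab)_i\ge\tau-\varepsilon,\qquad\max_j(\bar A^\top a)_j\le\tau+\varepsilon,\qquad\beta\le\alpha+\varepsilon.$$
The entries of $\bar A$ lie in $[1/2,1]$, so $\tau\le\beta+\varepsilon$ and $\alpha\le2\tau+2\varepsilon$. With $\alpha+\beta+\tau=1$, these give $1\le3\alpha+3\varepsilon$ and $1\le4\beta+5\varepsilon$. Hence $\alpha\ge1/4$ and $\beta>0$.

Let $\mu=a/\alpha$, $\nu=b/\beta$, $U=\max_j(\bar A^\top\mu)_j$ and $V=\min_i(\bar A\nu)_i\in[1/2,1]$. Then
$$\alpha U\le\tau+\varepsilon\le\beta V+2\varepsilon\le\alpha V+3\varepsilon.$$
Therefore $\mathrm{EG}(\mu,\nu)=2(U-V)\le24\varepsilon$. $\square$

**Proof of Lemma 3.2.** The definition of $\lambda_t$ gives
$$\eta_t\le\rho H=H^{-2},\qquad\eta_t\|v_t\|_1\le\rho/2.\tag{4}$$
By induction, $\|y_t\|_1\le1/2$, and hence $\|y_{t+1}-y_t\|_1\le\rho\le H^{-2}$. Both bounds on $\theta$ follow because the entries of $S$ lie in $[-1,1]$.

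Each factor $\frac12-\langle\xi_t^l,y_t\rangle$ lies in $[0,1]$, so $0\le W_t\le e^{3/2}\le9/2$. Another induction using (4) gives $\|z_t\|_\infty\le9H/2$. Thus
$$\|z_{t+1}-z_t\|_\infty\le\tfrac92\rho H+\tfrac92\eta_t\le9H^{-2}.$$

Now condition also on $j_t=j$. The factors are independent, each with mean $\frac12-y_t^\top S\mathbf e_j=\frac12+\theta_{t,j}$. Since $\mathbb E[s^{G_t}]=e^{s-1}$,
$$\mathbb E_t[W_t\mid j_t=j]=\min\{e^{z_{t,j}},e\}\,e^{\theta_{t,j}}.$$
Given $j_t=j$, the copy $\xi_t^0$ is independent of $W_t$ and has mean $S\mathbf e_j$. Averaging over $j\sim p$ proves both identities. $\square$

## C PROOF FOR SECTION 3.2: THE SPLIT POTENTIAL

**Proof of Lemma 3.3.** Since $g,h\ge0$, $g+h=e^z$ and $e^\theta\le2$, we have $e^{z+\theta}\le\psi\le2e^z$.

*Case $z\le1$.* Put $s=z+\theta$. Here $h'=0$, and $\psi=\psi_z=\psi_\theta=g'e^\theta=e^s\le6$. Also $\varphi=se^s-e^s+1\ge0$ and
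$$\varphi+\psi_z=se^s+1\ge1-1/e\ge3/5.$$
All four claims follow.

*Case $z>1$.* Convexity of the exponential gives $e(z-1)\le h'(z)\le(z-1)e^z$. Hence
$$\psi_\theta-g'e^\theta=e(z-1)e^\theta\in[0,2h'],$$
which is claim 2. Next, $zh'-h=(z-1)e^z$ and $\theta e^\theta\ge-1/e$, so
$$\varphi=ez\,\theta e^\theta+1+2(z-1)e^z\ge(z-1)(2e^z-1)\ge\tfrac32(z-1)e^z\ge\tfrac32h'.$$
This is claim 3. It implies $\psi\le2e^z=2e+2h'\le6+2\varphi$, which completes claim 1. Finally, $\psi_z\ge e^{1+\theta}\ge1$ gives claim 4. $\square$

**Proof of Proposition 3.4.** We first bound the Taylor remainder. The gradient of $\psi$ is continuous, and it is smooth away from the line $z=1$. For $|\theta|\le1/2$ and $z\ne1$, every second partial derivative lies in $[0,2e^z]$.

By Lemma 3.2, the increments in one coordinate satisfy $|\Delta z|\le0.09$ and $|\Delta z|+|\Delta\theta|\le10H^{-2}$. The segment between consecutive iterates stays in $|\theta|\le1/2$. The remainder in the first-order expansion is therefore at most
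$$e^{z+0.09}(10H^{-2})^2\le100e^{0.59}H^{-4}\psi(z,\theta)\le190H^{-4}\psi(z,\theta),$$
where we used $e^z\le e^{1/2}\psi$.

For the first-order term, drop the index $t$. We have $p_i\psi_z=u_i+v_i$. By claim 2 of Lemma 3.3, $p_i\psi_\theta=u_i+r_i$ for a vector $r$ with $0\le r\le v$. Lemma 3.2 and the update of $y$ give
$$\mathbb E_t[\Delta z]=-\rho z+\eta Su,\qquad\Delta\theta=-\rho\theta+\eta Sv.$$
By the definition of $\varphi$, the expected first-order change of $\Psi$ is
$$-\rho(\Psi-1+D)+\eta\big[(u+v)^\top Su+(u+r)^\top Sv\big].$$
Skew-symmetry gives $u^\top Su=0$ and $v^\top Su+u^\top Sv=0$. The bracket thus equals $r^\top Sv\le\|v\|_1^2$. By (4) and (1),
$$\eta\|v\|_1^2\le\tfrac12\rho\|v\|_1\le\tfrac23\rho D.$$
Adding the remainder proves the claim. $\square$

## D PROOF FOR SECTION 3.3: HIGH-PROBABILITY UPPER BOUND

**Proof of Proposition 3.5.** Define the deterministic weights $\omega_t=(1-\rho)^{N-t}\in[1/3,1]$, and let
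$$V_t=1-\omega_t+\omega_t\Psi_t>0.$$
Then $V_0=1$ and $V_N=\Psi_N$. Multiplying Proposition 3.4 by $\omega_{t+1}$ gives
$$\mathbb E_t[V_{t+1}]\le V_t-\tfrac19\rho D_t+190H^{-4}\omega_{t+1}\Psi_t.$$
We have $\omega_{t+1}\Psi_t\le V_t/(1-\rho)$ with $\rho\le10^{-3}$. By (1), $V_t\le8\max\{1,D_t\}$, so $D_t\ge V_t\min\{D_t,1\}/8$. Therefore
$$\mathbb E_t[V_{t+1}]\le V_t\exp\Big(200H^{-4}-\frac\rho{72}\min\{D_t,1\}\Big).$$
Since $D_t$ is determined before step $t$, iterating gives
$$\mathbb E[\Psi_N\exp(\bar D_k/72)]\le\exp(200/H).$$

Given the first batch, $\hat\theta_i$ is an average of $H$ independent variables in $[-1/2,1/2]$ with mean $\theta_{N,i}$. Hoeffding's lemma bounds the conditional mean of $e^{\hat\theta_i}$ by $e^{\theta_{N,i}+1/(8H)}$. By claim 1 of Lemma 3.3, the conditional mean of $\Gamma_k$ is at most $e^{1/(8H)}\Psi_N$. Combining the two bounds finishes the proof. $\square$

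**Proof of Theorem 3.6.** Let $C_1=72\cdot216$ and $H_0=20C_1$. Below, $X$ and $Z$ denote their final values, and $\sum_{k,t}$ runs over all $RN$ offline steps.

*Step 1: Four likely events.* The anchor rule gives $\prod_k\Gamma_k=\frac1d\sum_ie^{Z_i}$. Apply Proposition 3.5 to all $R=H\iota$ epochs, and use Markov's inequality and $\log d\le\iota$. With probability at least $1-e^{-\iota}$,$$\max_iZ_i+\frac1{72}\sum_k\bar D_k\le203\iota.\tag{5}$$

Next,
$$Z-SX=\sum_{k,t}\omega_{t+1}\eta_tW_t(\xi_t^0-S\mathbf e_{j_t})+\sum_k(\hat\theta-\theta_N).$$
In each coordinate, an epoch contributes $N$ martingale differences bounded by $9H^{-2}$, followed by $H$ martingale differences bounded by $1/H$. The squares of these bounds sum to $82R/H=82\iota$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-2de^{-\iota}$,
$$\|Z-SX\|_\infty\le13\iota.\tag{6}$$

Similarly, $\|X\|_1=\sum_{k,t}\omega_{t+1}\eta_t(W_t+\|v_t\|_1)$ and $\mathbb E_t[W_t]=\|u_t\|_1$. The same inequality shows that, with probability at least $1-e^{-\iota}$,
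$$\|X\|_1\ge\sum_{k,t}\omega_{t+1}\eta_t(\|u_t\|_1+\|v_t\|_1)-13\iota.\tag{7}$$

Finally, $\sum_{k,t}G_t$ is Poisson with mean $RN$. It exceeds $2RN$ with probability at most $(e/4)^{RN}\le e^{-\iota}$. Thus, except with probability $(2d+3)e^{-\iota}\le\delta$, the algorithm does not stop early and (5)–(7) hold. Assume this from now on.

*Step 2: The residual is small.* Since $X\ge0$ and $X^\top SX=0$, we have $\max_i(SX)_i\ge0$. Combining this with (5) and (6) gives
$$\max_i(SX)_i\le216\iota,\qquad\sum_k\bar D_k\le C_1\iota.\tag{8}$$

*Step 3: The accumulated mass is large.* By (8), the average of $\min\{D_t,1\}$ over all steps is at most $C_1/H$. At least half of the steps therefore have $D_t\le2C_1/H\le1/10$. At each such step, (1) gives
$$\|u_t\|_1+\|v_t\|_1\ge\frac12,\qquad\lambda_t\le\frac{6C_1}H,\qquad\eta_t\ge\frac H{6C_1N}.$$
All other terms of the sum in (7) are nonnegative. Hence
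$$\|X\|_1\ge\frac{RN}2\cdot\frac13\cdot\frac H{6C_1N}\cdot\frac12-13\iota=\frac{H^2\iota}{72C_1}-13\iota\ge\frac{H^2\iota}{144C_1}.$$
With (8), the vector $x=X/\|X\|_1$ satisfies $\max_i(Sx)_i\le2C_1^2/H^2\le1/12$. Lemma 3.1 gives $\mathrm{EG}\le48C_1^2/H^2$.

*Step 4: Meeting the budgets.* Let $H_*=\min\{(T/(4K\iota))^{1/4},\,B/(2\iota)\}$. If $H_*\ge H_0$, run Algorithm 1 with $H=\lfloor H_*\rfloor\ge H_*/2$, which respects both budgets. Otherwise output any profile, whose gap is at most $1\le H_0^2/H_*^2$. In both cases the gap is $\mathcal O(H_*^{-2})$, and
$$H_*^{-2}\le2\sqrt{K\iota/T}+4\iota^2/B^2.\qquad\square$$

## E PROOF FOR SECTION 3.4: CONSTANT-PROBABILITY LOWER BOUND

### E.1 Pointer chasing with exact answers

**Lemma E.1.** *Suppose a procedure asks at most $Q$ questions of the form "is $f(i)=j$?" in $B$ batches. The probability that the path has at least $k$ links and that its first $k$ links are all asked is at most $5B/k+72Q/n^2$.*

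**Proof.** We may assume that $k\le n$ and that the procedure is deterministic. We describe a referee who learns $f$ gradually in order to answer the questions.

The referee maintains a set $M$ of exposed links and a set $F$ of cells known not to be links. A row or column is *free* if it contains no link of $M$. The *tip* is the last vertex reached from $0$ by following links of $M$.

In each batch, the referee first processes the questions outside the tip's row, one at a time. A question $(i,j)$ needs no action if $(i,j)\in F$, or if its row or column is not free. Otherwise the referee applies the first applicable rule:

- If row $i$ contains $\lfloor n/8\rfloor$ cells of $F$, expose the link in that row.
- If column $j$ contains $\lfloor n/8\rfloor$ cells of $F$, expose the link in that column.
- Test the cell, and add it to $M$ or to $F$.

At the end of the batch, the referee exposes the link in the tip's row, unless the tip is $n$. All answers are now determined. The referee *aborts* as soon as $|M|>n/2$, or as soon as a column exposure reveals the link in the tip's row.

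*Step 1: Unexposed links are spread out.* Given the referee's history, $f$ is uniform among the bijections that contain $M$ and avoid $F$. Call these bijections consistent. Every row and column contains at most $n/8$ cells of $F$. We claim that, before an abort, each free row $i$ and free column $j$ satisfy
$$\mathbb P(f(i)=j\mid\text{history})\le4/n.\tag{9}$$
Take a consistent $f$ with $f(i)=j$. At least $n/2-2(n/8)=n/4$ free rows $i'$ satisfy both $(i',j)\notin F$ and $(i,f(i'))\notin F$. Swapping the values of $f$ at $i$ and $i'$ gives a consistent bijection $f'$. The pair $(f,i')$ can be recovered from $f'$, because $i'=(f')^{-1}(j)$. This proves (9).

*Step 2: Aborts are unlikely.* A row exposed by the first rule has received more than $n/8$ questions, so there are at most $8Q/n$ such exposures. The same holds for column exposures. By (9), the expected number of successful tests is at most $4Q/n$. There are at most $B$ tip exposures.

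Thus $\mathbb E|M|\le20Q/n+B$ when the process ends. By Markov's inequality, the first kind of abort has probability at most $40Q/n^2+2B/n$. By (9), the second kind has probability at most $(8Q/n)(4/n)=32Q/n^2$.

*Step 3: The tip advances slowly.* Without an abort, the tip moves only at a tip exposure. Just before such an exposure, let $\ell(j)$ be the number of links followed along $M$ starting from the free column $j$. By injectivity, these chains are disjoint from each other and from the chain starting at $0$. Hence $\sum_j\ell(j)\le|M|\le n/2$. By (9), the expected advance of the tip is at most
$$1+\frac4n\sum_j\ell(j)\le3.$$
The expected total advance over all tip exposures is therefore at most $3B$.

If there is no abort and the first $k$ links were all asked, then the tip has advanced by at least $k$. This has probability at most $3B/k$. Adding the abort probabilities and using $k\le n$ proves the lemma. $\square$

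### E.2 From noisy probes to exact answers

For Bernoulli means $a,b\in[1/4,3/4]$, we use the standard bound
$$\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}\le\frac{16}3(a-b)^2.\tag{10}$$

**Proof of Lemma 3.7.** Let $\kappa=10^{-4}$, so that $c_0=\kappa^3$, and let $t_0=\lfloor\kappa^2/(3\sigma^2)\rfloor$. The first $t_0$ probes of a cell have one of two laws, according to whether the cell is a link. By (10) and Pinsker's inequality, these laws are within total variation distance $\kappa$. They can thus be written as
$$(1-\kappa)P+\kappa P_0\qquad\text{and}\qquad(1-\kappa)P+\kappa P_1$$
for known distributions $P,P_0,P_1$, which may depend on the cell.

We simulate the procedure using exact questions. Mark each cell independently with probability $\kappa$, and ask all marked cells in the first batch. Draw the first $t_0$ outcomes of a marked cell from $P_0$ or $P_1$, according to the answer. Draw those of an unmarked cell from $P$.

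When a batch first brings a cell's probe count above $t_0$, ask that cell in the same batch, and draw its later outcomes from the true Bernoulli law. For each $f$, the simulated outcomes have the correct joint law. In one additional batch, ask every cell in the columns of $\mathcal S$.

The marks are independent of $f$. With probability at least $9/10$, there are at most $10\kappa n^2$ of them. In that case, the number of questions is at most
$$10\kappa n^2+\frac T{t_0+1}+n|\mathcal S|\le10\kappa n^2+\frac{3\sigma^2T}{\kappa^2}+c_0n^2\le14\kappa n^2.$$
If $\mathcal S$ contains $\pi_1,\dots,\pi_{100B}$, then the first $100B$ links are all asked. Conditioning on the marks and applying Lemma E.1 bounds the probability of this event by
$$\frac1{10}+\frac{5(B+1)}{100B}+72\cdot14\kappa<\frac13.\qquad\square$$

### E.3 The minimax bounds

**Proof of Theorem 3.8.** We prove a bound for each of the two terms. The larger term is at least half of their sum, so this suffices.

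*The statistical term.* This is the usual bandit argument (Auer et al., 2002). Let $\Delta=\frac18\min\{1,\sqrt{n/T}\}$. Under $\mathbb P_0$, all cells have mean $1/2$. Under $\mathbb P_i$, for $i\in[n]$, the cells of the $i$-th row instead have mean $1/2-\Delta$. In that game, $\mathrm{EG}=\Delta(1-\mu_i)$.

The chain rule and (10) give $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{16}3\Delta^2T$. By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_i\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\sqrt{\frac{8\Delta^2T}{3n}}\le\frac14.$$
The events $\{\mu_i>1/2\}$ are disjoint, so $\frac1n\sum_i\mathbb P_i(\mu_i>1/2)\le\frac1n+\frac14\le\frac34$. Hence some $i$ has $\mathbb P_i(\mathrm{EG}\ge\Delta/2)\ge1/4$.

*The batch term.* If $B>c_0n/400$, this term is at most a constant multiple of the statistical term, and we are done. Otherwise use the game (3) with $\sigma=\sqrt{c_0}\min\{1,n/\sqrt T\}$. Its plays are probes, and both $\sigma^2T\le c_0n^2$ and $2L\le c_0n$ hold.

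Let $s=2/(L(L+1))$. For any strategy $\nu$, adopt the convention $\nu_0=2/L=(L+1)s$. Then
$$(A^f\nu)_i=\tfrac12+\sigma(\nu_{f(i)}-\nu_i)\qquad\text{for every }i\in\mathcal I.$$
Suppose the path has at least $L$ links. Assign mass $(L+1-l)s$ to $\pi_l$ for $l=1,\dots,L$. These masses sum to one, and they satisfy $\nu_{f(i)}-\nu_i\ge-s$ in every row. So the value of the game is at least $1/2-\sigma s$.

Now suppose the learner's output has $\mathrm{EG}(\mu,\nu)\le\sigma s/2$. Then $\min_i(A^f\nu)_i\ge1/2-\frac32\sigma s$. Summing along the path gives
$$\nu_{\pi_l}\ge\Big(L+1-\frac32l\Big)s\ge\frac1{2L}\qquad\text{for }1\le l\le L/2=100B.$$
The set $\mathcal S=\{j\in\mathcal J:\nu_j\ge1/(2L)\}$ always has size at most $2L$, and in this case it contains $\pi_1,\dots,\pi_{100B}$. By Lemma 3.7, averaging over $f$,
$$\mathbb P(\mathrm{EG}\le\sigma s/2)\le\frac13+\frac Ln\le\frac12.$$
Some fixed $f$ therefore has $\mathrm{EG}>\sigma/(L(L+1))$ with probability at least $1/2$. Since $L=200B$, this is the required bound. $\square$

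**Proof of Corollary 3.9.** The lower bounds follow from Theorem 3.8. The first upper bound is Theorem 3.6 with $\delta=1/5$.

For $T\ge n^2$, follow Anonymous (2026, Theorem 3.13). Play every cell $\lfloor T/n^2\rfloor\ge T/(2n^2)$ times in one batch, and output an equilibrium of the empirical matrix. By Hoeffding's inequality, with probability at least $4/5$ every entry has error at most $n\sqrt{\log(10n^2)/T}$. The gap of the output is at most twice this error. $\square$

## F PROOF FOR SECTION 4: LOWER BOUND IN EXTENSIVE-FORM GAMES

**Proof of Theorem 4.1.** Let $L=100B$, assume $L\le c_0n$, and set $\sigma=\sqrt{c_0}\min\{1,n/\sqrt T\}$.

Chance draws $l$ uniformly from $\{1,\dots,L\}$ together with a fair coin. The min-player observes $l$, and chooses either a row $i\in\mathcal I$ or a passing action. The max-player observes the number $l$ on heads and the number $l-1$ on tails. After a positive number it chooses $j\in\mathcal J$, and after $0$ its only action is $j=0$. The loss is Bernoulli with mean
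$$\begin{cases}1/2,&\text{if the min-player passes},\\ 1/2+\sigma\mathbf 1\{j=f(i)\},&\text{otherwise, on heads},\\ 1/2-\sigma\mathbf 1\{j=i\},&\text{otherwise, on tails}.\end{cases}$$
The chance outcomes and actions of a batch can be drawn in advance, and each episode then needs at most one probe. So Lemma 3.7 applies to every $(T,B)$-learner.

Let $\mu_l$ and $\nu_l$ be the behavioral strategies after observing $l$. Thus $\nu_0$ is the point mass at $0$, and $\nu_l(0)=0$ for $l\ge1$. The expected loss is
$$\frac12+\frac\sigma{2L}\sum_{l=1}^L\sum_{i\in\mathcal I}\mu_l(i)\big[\nu_l(f(i))-\nu_{l-1}(i)\big].$$

Suppose the path has at least $L$ links. If each $\nu_l$ is the point mass at $\pi_l$, every bracket vanishes. The value of the game is therefore at least $1/2$.

Now fix any $\nu$ and any $k\le L$. Let the min-player choose $\pi_{l-1}$ when $l\le k$, and pass otherwise. The sum telescopes, and the expected loss equals $\frac12-\frac\sigma{2L}(1-\nu_k(\pi_k))$. Hence
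$$\mathrm{EG}(\mu,\nu)\ge\frac\sigma{2L}\big(1-\nu_k(\pi_k)\big)\qquad\text{for every }1\le k\le L.$$

Let $\mathcal S$ consist of the columns $j$ with $\nu_k(j)>1/2$ for some $1\le k\le L$. This set has size at most $L$. If $\mathrm{EG}<\sigma/(4L)$, it contains $\pi_1,\dots,\pi_L$. By Lemma 3.7, averaging over $f$,
$$\mathbb P\Big(\mathrm{EG}<\frac\sigma{4L}\Big)\le\frac13+\frac Ln\le\frac12.$$
Some fixed $f$ satisfies the same inequality, which proves the theorem. $\square$
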